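# Backlog Growth in Random Supply Chains: An Exact Cut Formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

The flow control algorithm of Matei, Gueye and Baras keeps a forward and a backward queue at each facility of a supply chain. Their sum never decreases, and it measures the storage that the facility has needed so far. We ask how fast it grows when the link states are i.i.d. over time. If marginal revenues are bounded, so is the sum. Suppose instead that they behave like $\mu^{-\alpha}$ at small sales $\mu$, and that a selling warehouse can be cut off from supply. Then the largest sum is almost surely asymptotic to a constant times $(\log t)^{\alpha/(1+\alpha)}$. We express the constant through a minimum over cuts and show that it is NP-hard to compute. In the original experiments, where the average backlogs appeared to converge, the largest one tends to infinity. The same argument gives the exact overflow exponent of the largest queue under backpressure with $\alpha$-fair congestion control. This holds for finite-state i.i.d. channels, with any topology, number of commodities and interference constraints.

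## I. Introduction

When a disruption separates a warehouse from its suppliers, the warehouse continues to sell from stock. If the first units delivered to a market are very valuable, a price-driven controller reduces these sales but never stops them. The stock needed over a long horizon then depends on the worst disruption so far, and on how many facilities shared it.

Matei, Gueye and Baras [9] control a supply chain with failing links by attaching two queues to each conservation constraint. Their stability theorem assumes continuously differentiable revenues, whereas their experiments use a power revenue with infinite slope at zero. They observe that the average backlogs in these experiments seem to converge, and they leave the matter open. Our starting point is that the sum of the two queues is nondecreasing and equals, up to a constant, the storage needed to execute the flows. This raises a question that does not seem to have been asked: *how fast must the warehouses grow, and which part of the network sets the rate?*

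Earlier work offers two kinds of results. The first kind consists of upper bounds. In [7], [10], finite buffers are obtained for certain assembly and processing networks with bounded rewards. In [6], backlogs are shown to concentrate exponentially around a Lagrange multiplier, under conditions on the dual function. The second kind consists of exact overflow exponents for exogenous arrivals. A shared server is treated in [12], [14], and general networks are treated in [13] through the Lyapunov function whose drift the scheduler minimizes. Those exponents are linear in the overflow level. State-dependent input is understood for a single on/off buffer [2]. We know of no exact exponent for a multi-hop network whose input responds to its queues, as in [9] and in the standard congestion controllers [4], [11].

In this paper we find that exponent for power-law marginal revenues or utilities and i.i.d. network states. It is superlinear in the overflow level, and its coefficient is a minimum over sets of nodes that can be cut off. The upper bound uses exponential drift, as in [5]. Our Lyapunov function ranges over sets of nodes, in the spirit of the bounds on heavily loaded sets in [1]. The lower bound counts long disruptions, as in the Erdős–Rényi law [3], and uses the upper bound to control the network during them.

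Section II describes the model, and Section III formulates the storage problem and states the main theorem. Section IV collects one-slot estimates, from which Section V derives the theorem. Section VI treats multi-commodity backpressure networks. We end with two examples and some conclusions.

## II. Supply chain model

We use the network of [9]. The firm, node $0$, supplies manufacturers, which supply warehouses. Each warehouse consists of an entry node and an exit node joined by a link. We call all these links *supply links*. *Sales links* lead from exit nodes to retailers. Let $\mathcal I$ be the set of manufacturer, entry and exit nodes, and let $n=|\mathcal I|$. The state $S(t)$ specifies the links that are active in slot $t$, and $d_r(t)\ge0$ is the demand at retailer $r$.

*Assumption 2.1:* The states $S(t)$ are i.i.d. on a finite set, with any dependence among links. Each node of $\mathcal I$ can be reached from the firm along links that each have a positive probability of being active. The demand vectors are i.i.d., are independent of the states, and have positive means.

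*Assumption 2.2:* The total outflow of node $j$ in a slot is at most $\mu_j^{max}\in(0,\infty)$. For a link $e$ leaving $j$, the cost $g_e$ is convex and continuously differentiable on $[0,\mu_j^{max}]$. If $e$ is a sales link, its revenue $f_e$ is concave and continuous on this interval, and continuously differentiable away from $0$.

Let $\lambda_i(t)$ and $\nu_i(t)$ be the total inflow and outflow of node $i$. For $i\in\mathcal I$ and each retailer $r$, the queues evolve as

$$U_i^1(t+1)=(U_i^1(t)-\nu_i(t))^++\lambda_i(t),\qquad U_i^2(t+1)=(U_i^2(t)-\lambda_i(t))^++\nu_i(t),\tag{1}$$

$$U_r(t+1)=(U_r(t)-d_r(t))^++\lambda_r(t).\tag{2}$$

The initial backlogs are arbitrary and fixed. We set

$$v_i=\tfrac12(U_i^2-U_i^1),\qquad B_i=\tfrac12(U_i^1+U_i^2),\qquad v_0=0.$$

Fix $\delta>0$. In the algorithm of [9], each node $j$ chooses nonnegative flows on its active outgoing links, within its capacity, to maximize

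$$\sum_{e=(j,i)}\big[2(v_i-v_j)\mu_e-\delta g_e(\mu_e)\big]\qquad\text{or}\qquad\sum_{e=(j,r)}\big[\delta h_e(\mu_e)-(2v_j+U_r)\mu_e\big].\tag{3}$$

The second expression applies to exit nodes, with $h_e=f_e-g_e$. Ties are broken by any nonanticipating rule.

We write $\Delta$ for the change during one slot. Constants may depend on all the data, including $\delta$, but not on $t$.

## III. Formulation of the storage problem

From (1) we obtain

$$\Delta B_i=\tfrac12\big[(\nu_i-U_i^1)^++(\lambda_i-U_i^2)^+\big],\tag{4}$$

$$\Delta v_i=\nu_i-\lambda_i+\tfrac12\big[(\lambda_i-U_i^2)^+-(\nu_i-U_i^1)^+\big].\tag{5}$$

*Lemma 3.1:* The process $B_i$ is nondecreasing, and for some constant $C$,

$$\max_{\tau\le t}|v_i(\tau)|\le B_i(t)\le\max_{\tau\le t}|v_i(\tau)|+C.$$

*Proof:* We have $B_i=|v_i|+\min\{U_i^1,U_i^2\}$. By (4), $B_i$ never falls. It rises only when this minimum is smaller than a one-slot flow, and then by a bounded amount. ■

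*Remark 3.1:* Let $X_i(t)=\sum_{\tau<t}(\lambda_i(\tau)-\nu_i(\tau))$. Induction in (1) gives

$$U_i^1(t)-X_i(t)=\max\Big\{U_i^1(0),\ \max_{\tau<t}\,[\nu_i(\tau)-X_i(\tau)]\Big\},$$

and a symmetric formula for $U_i^2(t)+X_i(t)$. Hence $2B_i(t)$ differs by a bounded amount from the range of $X_i$ up to time $t$. This range is the storage that node $i$ needs to execute its flows.

*Proposition 3.1:* Under Assumption 2.2, all $v_i(t)$ are bounded below by a constant. If every $f_e'$ is bounded, then all queues are bounded by a constant on every sample path.

*Proof:* A positive flow can always be reduced. By (3), there is therefore a constant $\Gamma$ such that

$$\mu_e>0\text{ on a supply link }e=(j,i)\quad\Longrightarrow\quad v_i\ge v_j-\Gamma.\tag{6}$$

By (5), $\nu_i/2-\lambda_i\le\Delta v_i\le\nu_i-\lambda_i/2$. Thus $v_i$ falls only when $i$ receives product, and it falls by a bounded amount. Induction along the tiers, using (6) and $v_0=0$, gives the lower bound.

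If the $f_e'$ are bounded, a sales link $(i,r)$ carries flow only when $2v_i+U_r$ is below a constant. This bounds $U_r$. Since $v_i$ rises only when $i$ ships product, induction in the opposite direction bounds $v_i$ above. Lemma 3.1 then bounds $B_i$. ■

We now turn to unbounded marginal revenues.

*Assumption 3.1:* For some $\alpha\in(0,1)$, every sales link satisfies $\mu^\alpha f_e'(\mu)\to c_e\in[0,\infty)$ as $\mu\downarrow0$.

Put

$$\beta=1/\alpha,\qquad k_e=(\delta c_e/2)^\beta,\qquad \Psi(y)=\frac{(y^+)^{\beta+1}}{\beta+1}.$$

*Definition 3.1:* A nonempty set $A\subseteq\mathcal I$ is *cut off* in state $s$ if no active link enters it from outside. Let $k_A(s)$ be the sum of $k_e$ over the active sales links leaving $A$. Define

$$\varphi_A(\vartheta)=E\big\{\mathbf 1_{\{A\text{ is cut off in }S(0)\}}\,e^{\vartheta k_A(S(0))}\big\},\qquad \vartheta_A=\sup\{\vartheta\ge0:\varphi_A(\vartheta)<1\},$$

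$$\Theta=\min_{\emptyset\ne A\subseteq\mathcal I}|A|\,\vartheta_A.\tag{7}$$

Assumption 2.1 gives $\varphi_A(0)<1$, so $\Theta>0$. We have $\Theta<\infty$ exactly when, with positive probability, a sales link with $c_e>0$ is active while no active path joins the firm to its exit node. If sales links never fail and $q(A)$ is the probability that $A$ is cut off, then

$$\Theta=\min_A\frac{|A|\log(1/q(A))}{k_A},\tag{8}$$

where the ratio is infinite if $q(A)=0$ or $k_A=0$.

**Theorem 3.1:** Let Assumptions 2.1, 2.2 and 3.1 hold. For every $\delta>0$, almost surely,

$$\lim_{t\to\infty}\frac{\max_{i\in\mathcal I}B_i(t)}{(\log t)^{1/(\beta+1)}}=\Big(\frac{\beta+1}{\Theta}\Big)^{1/(\beta+1)},\tag{9}$$

with limit $0$ if $\Theta=\infty$.

Suppose that $\Theta<\infty$ and that $i$ belongs to a minimizing set in (7). Then (9) also holds with the numerator replaced by $B_i(t)$, or by the running average $\frac1t\sum_{\tau<t}U_i^j(\tau)$ for $j=1,2$. In particular, these queues are not strongly stable: their expected running averages tend to infinity.

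The limit does not depend on the costs, the capacities or the demand distributions.

## IV. One-slot estimates

Let $v=(v_i)_{i\in\mathcal I}$ and $x=\max\{0,\max_iv_i\}$. For nonempty $A\subseteq\mathcal I$, let $\bar v_A$ be the mean of $v$ over $A$, and put

$$\operatorname{gap}(A)=\min_{i\in A}v_i-\max_{j\in(\mathcal I\setminus A)\cup\{0\}}v_j.$$

*Lemma 4.1:* There are constants $b,c>0$ such that the following hold in every slot and for every $A$, with deterministic error terms.

- **(P1)** $v_i\ge-b$ and $|\Delta v_i|\le b$ for all $i$.
- **(P2)** If $\operatorname{gap}(A)\ge b$, then, as $\min_Av\to\infty$,
$$\sum_{i\in A}\Delta v_i\le\big(k_A(S(t))+o(1)\big)\big(\min\nolimits_Av\big)^{-\beta}.$$
- **(P3)** As $x\to\infty$,
$$v\cdot\Delta v\le o(x)-c\operatorname{gap}(A)^+\,\mathbf 1_{\{A\text{ is not cut off}\}}.$$
- **(P4)** If $A$ is cut off and $x+\max_rU_r\le y$, then, as $y\to\infty$,
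$$\sum_{i\in A}\Delta(v_i+B_i)\ge(1-o(1))\,k_A(S(t))\,y^{-\beta}.$$

*Proof:* Property (P1) follows from Proposition 3.1 and (5). Enlarge $b$ so that it exceeds $\Gamma$ and every possible $\lambda_i$ and $\nu_i$.

If a sales link $e=(i,r)$ carries flow, then $\delta h_e'(\mu_e)\ge2v_i+U_r$. Hence $\mu_e\to0$ as $2v_i+U_r\to\infty$. Multiplying the inequality by $\mu_e^\alpha$ gives

$$\mu_e\le(k_e+o(1))\,v_i^{-\beta}\qquad(v_i\to\infty).\tag{10}$$

Suppose that $\operatorname{gap}(A)\ge b$. By (6), no supply link leaving $A$ carries flow. For $i\in A$ we have $U_i^2\ge2v_i\ge\lambda_i$, so (5) gives $\Delta v_i\le\nu_i-\lambda_i$. Flows inside $A$ cancel in the sum, and (10) yields (P2).

For (P3), the bracket in (5) contributes at most a constant to $v\cdot\Delta v$. Indeed, $v_i\ge-b$ always, and $v_i\le b$ whenever $\lambda_i>U_i^2$. The remaining contribution is

$$\sum_{\text{sales }e=(i,r)}v_i\mu_e-\sum_{\text{supply }e=(j,i)}(v_i-v_j)\mu_e.$$

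The first sum is at most $o(x)$ by (10). Comparison with zero flow in (3) shows that each sender's share of the second sum is bounded below by a constant. If an active link enters $A$ from $j$, we compare instead with sending $\mu_j^{max}$ on that link. The share of $j$ is then at least $\mu_j^{max}\operatorname{gap}(A)-O(1)$.

For (P4), note that $\Delta(v_i+B_i)=\Delta U_i^2\ge\nu_i-\lambda_i$. Since nothing enters $A$, the left side is at least the total sales of $A$. An exit node working at capacity sells more than its required share when $y$ is large. At any other exit node, fix $\eta\in(0,1)$ and an active link with $c_e>0$. For large $y$, Assumption 3.1 gives $\delta h_e'(\mu)>2y\ge2v_i+U_r$ whenever $0<\mu\le(1-\eta)k_ey^{-\beta}$. Optimality forces $\mu_e\ge(1-\eta)k_ey^{-\beta}$. ■

*Lemma 4.2:* There are constants $C,c'>0$ and processes $Y_r(t)$, depending only on the demands, such that $U_r(t)\le C+Y_r(t)$ and $P\{Y_r(t)>z\}\le e^{-c'z}$ for all $t$ and $z\ge0$.

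*Proof:* Take $0<\eta<\min_rE\{d_r(0)\}$, and let $Y_r(0)=0$ and $Y_r(t+1)=(Y_r(t)+\eta-d_r(t))^+$. Since $v_i\ge-b$, the preceding proof shows that $\lambda_r\le\eta$ once $U_r$ exceeds a constant. The domination follows from (2) by induction. For small $c'$ we have $E\{e^{c'(\eta-d_r(0))}\}\le1$. The variable $Y_r(t)$ is distributed as the maximum of a $t$-step random walk with increments $\eta-d_r$. The maximal inequality for its exponential supermartingale gives the tail bound. ■

## V. Growth analysis

### A. Upper bound

*Proposition 5.1:* For every $0<\theta<\Theta$, we have $\sup_tE\{e^{\theta\Psi(x(t))}\}<\infty$.

*Proof:* Choose $0<\epsilon\le1/(10n)$ such that $\theta'=\theta(1+n\epsilon)^{1+3\beta}<\Theta$. Define

$$\sigma_A=(1+\epsilon|A|)\bar v_A,\qquad \Phi=\max_A\sigma_A,\qquad Z_A=e^{\theta\Psi(\sigma_A)+M\|v\|},\qquad Z=\sum_AZ_A.$$

Here $\|\cdot\|$ is the Euclidean norm, and $M>0$ is chosen below. Singletons show that $Z\ge e^{\theta\Psi(x)}$, and that $\Phi\ge(1+\epsilon)x$ when $x>0$. Call $A$ *leading* if $\sigma_A\ge\Phi-2b-1$. We estimate the drift of $Z$ for large $x$.

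*Step 1: Leading sets are separated from the other nodes.* Let $A$ be leading and $m=|A|$. Comparing $\sigma_A$ with $\sigma_{A\cup\{j\}}$ and $\sigma_{A\setminus\{i\}}$ gives

$$v_j\le\frac{\bar v_A}{1+\epsilon(m+1)}+O(1)\quad(j\notin A),\qquad v_i\ge\frac{\bar v_A}{1+\epsilon(m-1)}-O(1)\quad(i\in A).$$

The second inequality is trivial for $m=1$. For large $x$ we have $\bar v_A\ge x/(1+n\epsilon)$, so the first also holds for $j=0$. Since $n\epsilon\le1/10$, it follows that, for large $x$,

$$\operatorname{gap}(A)\ge\epsilon x,\qquad \min\nolimits_Av\ge(1+n\epsilon)^{-3}\sigma_A.\tag{11}$$

*Step 2: Leading terms contract.* By (P2) and (11),

$$\Delta\sigma_A\le(1+n\epsilon)^{1+3\beta}\big(k_A(S(t))/m+o(1)\big)\sigma_A^{-\beta}.$$

Since $\Psi'(\sigma)=\sigma^\beta$, this gives $\theta\Delta\Psi(\sigma_A)\le\theta'k_A(S(t))/m+o(1)$.

For large $x$ we also have $x\le\|v\|\le\sqrt n\,x$. Thus (P1), (P3) and (11) give

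$$\Delta\|v\|\le\frac{2v\cdot\Delta v+nb^2}{2\|v\|}\le o(1)-\frac{c\epsilon}{\sqrt n}\mathbf 1_{\{A\text{ is not cut off}\}}.$$

Let $\mathcal F_t$ be the history before slot $t$, and let $k^*=\max_{A,s}k_A(s)$. Then

$$E\{Z_A(t+1)\mid\mathcal F_t\}\le(1+o(1))\Big[\varphi_A(\theta'/m)+e^{\theta'k^*-Mc\epsilon/\sqrt n}\Big]Z_A(t).$$

Because $\theta'/m<\vartheta_A$, we have $\varphi_A(\theta'/m)<1$. Choose $M$ so that the bracket is smaller than $1$ for every $A$.

*Step 3: The other terms are negligible.* We have $|\Delta\sigma_A|\le2b$. If $A$ is not leading, then $\sigma_A(t+1)\le\Phi(t)-1$, and so

$$Z_A(t+1)\le e^{Mb\sqrt n-\theta[\Psi(\Phi(t))-\Psi(\Phi(t)-1)]}Z(t)=o(1)Z(t).$$

Steps 2 and 3 give $\rho<1$ and $x_0$ such that $E\{Z(t+1)\mid\mathcal F_t\}\le\rho Z(t)$ when $x(t)\ge x_0$. When $x(t)<x_0$, (P1) bounds $Z(t+1)$ by a constant $C$. Hence $E\{Z(t+1)\}\le\rho E\{Z(t)\}+C$, which proves the claim. ■

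### B. Lower bound

Assume $\Theta<\infty$. Fix a minimizing set $A$, and write

$$m=|A|,\qquad \vartheta=\Theta/m,\qquad y(\ell)=\big((\beta+1)\ell/m\big)^{1/(\beta+1)}.$$

Then $\varphi_A(\vartheta)=1$, $\Theta\Psi(y(\ell))=\vartheta\ell$, and $y'=y^{-\beta}/m$.

The function $y$ describes how $v$ would rise if $A$ stayed cut off and its nodes stayed level. The difficulty is that some nodes could rise early and slow down the sales. We show that this is unlikely, because it would produce a large value of $x$ more often than Proposition 5.1 permits.

*Proposition 5.2:* Fix $\eta\in(0,1)$. There are $C_1,c_1>0$ such that, for all large integers $L$ and all slots $s$, there are events $G_s\subseteq D_s$ with the following properties, where $T=\lceil C_1L\rceil$.

1. $D_s$ depends only on $S(s),\dots,S(s+T-1)$. Its probability $p_L$ does not depend on $s$, and $p_L\ge c_1e^{-\vartheta L}$.
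2. $P(D_s\setminus G_s)\le p_L/L^2$.
3. On $G_s$, for some $1\le\tau\le T$,
$$\bar v_A(s+\tau)\ge(1-\eta)y(L)-\sum_{i\in A}\big[B_i(s+T)-B_i(s)\big].$$

*Proof:* Let $\Lambda_u=\sum_{j<u}k_A(S(s+j))$, and let $\tau$ be the first $u$ with $\Lambda_u\ge L$. Let $D_s$ be the event that $\tau\le T$ and $A$ is cut off in all of the slots $s,\dots,s+\tau-1$.

Since $\varphi_A(\vartheta)=1$, the process

$$e^{\vartheta\Lambda_u}\mathbf 1_{\{A\text{ is cut off in slots }s,\dots,s+u-1\}}$$

is a martingale with mean one. By the maximal inequality,

$$P\{\Lambda\text{ reaches }\ell\text{ while }A\text{ stays cut off}\}\le e^{-\vartheta\ell}.\tag{12}$$

Use this martingale to change measure. Under the new law $\tilde P$, the states are i.i.d., $A$ is always cut off, and $k_A$ has a positive mean $\tilde k$. Take $C_1=2/\tilde k$, so that $\tilde P\{\tau\le T\}\to1$. For large $L$,

$$p_L=\tilde E\{e^{-\vartheta\Lambda_\tau}\mathbf 1_{\{\tau\le T\}}\}\ge\tfrac12e^{-\vartheta(L+k^*)}.$$

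This proves the first property.

Fix a small $\epsilon>0$. Let $G_s$ be the part of $D_s$ on which

$$x(s+u)\le(1+\epsilon)y(\Lambda_u),\qquad \max_rU_r(s+u)\le\epsilon\,y(\Lambda_u)\tag{13}$$

for all $u<\tau$ with $\Lambda_u\ge\epsilon L$. Proposition 5.1, with $\theta=\Theta(1+\epsilon)^{-\beta}$, gives for all $t$ and $\ell\ge0$

$$P\{x(t)>(1+\epsilon)y(\ell)\}\le Ce^{-(1+\epsilon)\vartheta\ell}.$$

Suppose that $D_s$ occurs and the first inequality in (13) fails at $u$, with $\lfloor\Lambda_u\rfloor=\ell$. Then $x(s+u)>(1+\epsilon)y(\ell)$. Moreover, from slot $s+u$ onward, $\Lambda$ gains at least $L-\ell-1$ while $A$ stays cut off. These two events are independent. By (12), their joint probability is at most

$$Ce^{-(1+\epsilon)\vartheta\ell}\,e^{-\vartheta(L-\ell-1)}.$$

Summing over $u<T$ and integers $\ell$ with $\epsilon L-1\le\ell<L$ gives $O(L^2e^{-\epsilon^2\vartheta L})\,e^{-\vartheta L}$.

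If the second inequality in (13) fails, some $Y_r(s+u)$ with $u<T$ exceeds $\epsilon y(\epsilon L)-C$. By Lemma 4.2, this event is independent of $D_s$ and has probability $O(Le^{-c'\epsilon y(\epsilon L)})$. Both contributions to $P(D_s\setminus G_s)$ are therefore $o(p_L/L^2)$, which proves the second property.

On $G_s$, apply (P4) at level $(1+2\epsilon)y(\Lambda_u)$ to the consecutive slots covered by (13). Their right sides sum to

$$\frac{1-o(1)}{(1+2\epsilon)^\beta}\sum_u\frac{\Lambda_{u+1}-\Lambda_u}{y(\Lambda_u)^\beta}\ \ge\ \frac{1-o(1)}{(1+2\epsilon)^\beta}\int_{\epsilon L+k^*}^{L}\frac{d\ell}{y(\ell)^\beta}\ =\ m\,y(L)\left[\frac{1-\epsilon^{1/(\beta+1)}}{(1+2\epsilon)^\beta}-o(1)\right].$$

The left sides telescope. At the first of these slots $\bar v_A\ge-b$, and each $B_i$ is nondecreasing. Dividing by $m$ proves the third property, provided $\epsilon$ is small enough in terms of $\eta$. ■

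### C. Proof of Theorem 3.1

Fix $0<\theta<\Theta$ and $\epsilon>0$. Proposition 5.1 gives

$$P\{\theta\Psi(x(t))>(1+\epsilon)\log t\}=O(t^{-1-\epsilon}).$$

Apply the Borel–Cantelli lemma, Lemma 3.1 and (P1), and let $\theta\uparrow\Theta$ and $\epsilon\downarrow0$. This gives the upper bound in (9) and settles the case $\Theta=\infty$.

Now let $\Theta<\infty$, and use the notation of Proposition 5.2. Divide the time before $t_L=T\lceil e^{(1+\eta)\vartheta L}\rceil$ into blocks of length $T$, and let $s$ range over their first slots. The number of blocks in which $D_s$ occurs is binomial, with mean $N_L\ge c_1e^{\eta\vartheta L}$. By Chebyshev's inequality, it is below $N_L/2$ with probability at most $4/N_L$. By Markov's inequality, $D_s\setminus G_s$ occurs in more than $N_L/4$ blocks with probability at most $4/L^2$. Hence, almost surely, $G_s$ occurs in at least $N_L/4$ blocks for all large $L$.

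By the upper bound, $\sum_iB_i(t_L)=O(L)$ almost surely. For large $L$, one of these blocks must therefore increase $\sum_iB_i$ by at most $1$. The third property and Lemma 3.1 give

$$\frac1m\sum_{i\in A}B_i(t_L)\ge(1-\eta)y(L)-1.$$

Since $\log t_L\sim(1+\eta)\vartheta L$ and the $B_i$ are nondecreasing, letting $\eta\downarrow0$ yields

$$\liminf_{t\to\infty}\frac{\frac1m\sum_{i\in A}B_i(t)}{(\log t)^{1/(\beta+1)}}\ge\Big(\frac{\beta+1}{\Theta}\Big)^{1/(\beta+1)}.$$

Each $B_i$ satisfies the matching upper bound. This proves (9), together with its version for each $i\in A$.

The running average of $B_i$ lies between $(1-o(1))B_i(\lceil t/\log t\rceil)$ and $B_i(t)$, so it has the same asymptotics. It remains to control $|U_i^j-B_i|=|v_i|\le x+b$. Proposition 5.1 implies $\sup_tE\{e^{x(t)}\}<\infty$. By the inequalities of Jensen and Markov, the average of $x$ over the first $2^l$ slots exceeds $2\log l$ with probability $O(l^{-2})$. Since $x\ge0$, its running average is almost surely $O(\log\log t)$, which is negligible. Fatou's lemma gives the assertion about expectations. ■

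*Remark 5.1:* The differences $v_i$ have bounded moments by Proposition 5.1. What grows is the level common to the two queues, which records the deepest shortage so far.

## VI. Extension to multi-commodity backpressure networks

We now consider the standard combination of congestion control and backpressure [4], [11]. Let $\mathcal I$ index the queues, one for each pair of a commodity and a node other than its destination. All destinations are represented by $0$, with $Q_0=0$. A link $(i,j)$ moves data from queue $i$ to queue $j$.

The states are i.i.d. on a finite set. In state $s$, the feasible rate vectors form a nonempty compact set $\mathcal C_s$ of nonnegative vectors, closed under setting coordinates to zero. This allows arbitrary interference and sharing of capacity between commodities. A link is *active* in $s$ if some vector of $\mathcal C_s$ gives it a positive rate.

In each slot, the scheduler maximizes $\sum_{(i,j)}(Q_i-Q_j)\mu_{ij}$ over $\mathcal C_{S(t)}$, taking $\mu_{ij}=0$ when $Q_i\le Q_j$. A queue sends the scheduled amounts if it holds enough data, and otherwise sends no more than those amounts. Queue $i$ also admits

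$$a_i=\min\{a_{max},(\delta c_i/Q_i)^\beta\}$$

units of new data, where $a_{max}>0$, $c_i\ge0$, and $a_i=0$ if $c_i=0$. This is the controller for a utility with derivative $c_ia^{-\alpha}$. Any $\alpha=1/\beta>0$ is now allowed.

Call $A$ *cut off* if no active link leaves it, and let $q(A)$ be the probability of this event.

**Theorem 6.1:** Suppose that $q(A)<1$ for all nonempty $A\subseteq\mathcal I$, and let

$$\Theta=\min_A\frac{|A|\log(1/q(A))}{\sum_{i\in A}(\delta c_i)^\beta}\in(0,\infty].$$

Fix $\delta>0$ and the initial queues. Let $p(z)$ denote either the lower or the upper limit, as $t\to\infty$, of $\frac1t\sum_{\tau<t}P\{\max_iQ_i(\tau)>z\}$. Then

$$\lim_{z\to\infty}\frac{\log p(z)}{z^{\beta+1}}=-\frac{\Theta}{\beta+1}.$$

*Proof:* We verify (P1)–(P4) with $v=Q$, $B_i=0$, $U_r=0$ and $k_A=\sum_{i\in A}(\delta c_i)^\beta$.

Property (P1) is immediate. If $\operatorname{gap}(A)>0$, no link carries data into $A$, so its content grows by at most its admissions. This gives (P2). If $A$ is cut off, its content grows by at least its admissions, which gives (P4).

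A queue fails to send its scheduled amounts only when it is below a constant. Hence

$$Q\cdot\Delta Q\le\sum_iQ_ia_i-\sum_{(i,j)}(Q_i-Q_j)\mu_{ij}+O(1).$$

The first sum is $o(x)$, and the second is nonnegative. If an active link leaves $A$, the scheduler could use that link alone, at a rate bounded below by a constant $c>0$. The second sum is then at least $c\operatorname{gap}(A)$, which gives (P3).

The proofs of Propositions 5.1 and 5.2 use only (P1)–(P4), the i.i.d. states, $\varphi_A(0)<1$, $\beta>0$, and Lemma 4.2, which is trivial here. Proposition 5.1 gives $p(z)\le Ce^{-\theta\Psi(z)}$ for every $0<\theta<\Theta$.

If $\Theta<\infty$, take the least $L$ with $(1-\eta)y(L)>z$. For large $z$, Proposition 5.2 gives $\sum_{u=1}^TP\{x(s+u)>z\}\ge p_L/2$ for every $s$. Thus $p(z)\ge c_1e^{-\vartheta L}/(2T)$. Since $\vartheta L\sim(1-\eta)^{-\beta-1}\Theta\Psi(z)$, letting $\eta\downarrow0$ completes the proof. ■

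*Remark 6.1:* For logarithmic utilities and $\Theta<\infty$, the tail is $\exp\{-(\Theta/2+o(1))z^2\}$. For every $\alpha$, the rate regions affect the exponent only through the sets of active links. Interference alone does not change it.

## VII. Examples

### A. The experiments of [9]

These experiments use the revenue $3\mu^{1/1.8}+2$ and links that are independently active with probability $0.9$. Thus $\beta=9/4$, and every sales link has weight $k=(5\delta/6)^{9/4}$. Let $D$ be the largest number of sales links at one warehouse, and put

$$\chi(z)=\log\frac{10^z-0.1}{0.9}.$$

*Corollary 7.1:* With these data, almost surely,

$$\max_iB_i(t)\sim\Big(\frac{13\,k\log t}{4\,\chi(1/D)}\Big)^{4/13}.$$

The running averages of both queues at any exit node with $D$ sales links have the same asymptotics.

*Proof:* A set $A$ with $l\ge1$ sales links satisfies $|A|\ge\max\{1,l/D\}$ and

$$\varphi_A(\vartheta)\le0.1\,(0.1+0.9e^{\vartheta k})^l.$$

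Hence $k\vartheta_A\ge\chi(1/l)$. The function $\chi$ is increasing and concave, with $\chi(0)=0$. It follows that $k|A|\vartheta_A\ge\chi(1/D)$. A single exit node with $D$ sales links attains equality, and Theorem 3.1 applies. ■

Some average backlog therefore diverges in each of the six topologies of [9]. The divergence is too slow to appear in a simulation. For $\delta=0.9$, $D=1$ and $t=10^6$, the leading term is about $2$, while one link can carry $6$ units in a slot.

The corollary also describes the effect of cross links. Those between manufacturers and warehouses leave the constant unchanged. Those that raise $D$ from $1$ to $2$ increase it by about $23\%$, because an isolated warehouse then drains into two markets.

### B. Chains whose critical set is a clique

When the links differ in reliability, the minimizing set can be hard to find.

*Proposition 7.1:* Given a supply chain and an integer $N$, it is NP-hard to decide whether $\Theta\le N\log2$. This holds even if all $k_e=1$ and only the firm's links fail, independently with probability $1/2$.

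*Proof:* We reduce from the clique problem [8]. Take a graph without isolated vertices and an integer $K\ge3$, and put $H=(K-1)^2$. Create $H$ manufacturers for each vertex, each supplied by the firm. For each edge, create a warehouse with one sales link, supplied by all manufacturers of its two endpoints.

A set that can be cut off and contains an exit node must also contain its entry node and all suppliers of that entry node. Further manufacturers or entry nodes only increase the ratio in (8). It therefore suffices to consider the sets generated by $l\ge1$ edges spanning $u$ vertices. For these, $|A|=Hu+2l$, $q(A)=2^{-Hu}$ and $k_A=l$. Their ratio, divided by $H\log2$, is

$$\frac{Hu^2}{l}+2u\ \ge\ 2\Big(H+\frac H{u-1}+u\Big)\ \ge\ 2K^2.$$

The first inequality is an equality exactly when $l=\binom u2$, and the second exactly when $u=K$. Thus $\Theta\le2HK^2\log2$ if and only if the graph has a clique of size $K$. ■

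## VIII. Conclusions

We determined the growth of the largest storage requirement under the algorithm of [9], for i.i.d. link states and power-law marginal revenues. The constant balances the size of a set of facilities, its probability of being cut off, and its sales while it is cut off. The same formula gives the overflow exponent of backpressure with $\alpha$-fair congestion control.

Two questions remain open. We have not found the growth constants of nodes outside the minimizing sets, so the sum of the $B_i$ is determined only within a factor of $n$. For bounded marginal revenues, we proved that the backlogs are bounded, but not that their averages converge.
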